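# On the equivalence of Littlewood's conjecture and a problem in nonlinear integer programming

Claude

*Autonomous unpublished manuscript*

An integer programming problem can seldom be solved by improving a few variables at a time, and one would like to know what distinguishes the problems that can. For one simple family with badly approximable coefficients, the answer turns out to be governed by Littlewood's conjecture in Diophantine approximation.

Fix positive reals $a_1,\dots,a_d$ and put $t(x)=a_1x_1+\dots+a_dx_d$. Given a strictly convex function $f$ on the real line, the task is to choose integer vectors $x^1,\dots,x^r$ minimizing

$$\sum_{i=1}^r f(t(x^i))$$

under the conditions

$$\sum_{i=1}^r x^i=b,\qquad x^i\ge 0 .$$

One may think of $r$ identical machines and jobs of $d$ lengths, and we call $t(x^i)$ a *load*. Let $P(a_1,\dots,a_d)$ be the class of these problems, with $r$ and $b$ arbitrary. Let $R(a_1,\dots,a_d)$ be the class obtained by dropping the sign condition on the first coordinate. It describes the case in which jobs of the first kind are abundant.

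In either class, a *point* is an integer vector satisfying the sign conditions. An *allocation* $A$ is a finite list of points, and its cost $f(A)$ is the sum above. Two allocations are *rivals* if they have the same number of members and the same sum. An allocation is *optimal* if it has no cheaper rival, and *$K$-optimal* if each sublist of at most $K$ members is optimal. Optimal rivals always exist. (In $R$, improving transfers of jobs of the first kind bring all loads within $a_1$ of each other, which leaves finitely many possibilities.) A class is *local for $f$* if, for some $K$, every $K$-optimal allocation is optimal.

Burr and Graham (*On a class of equivalent linear and nonlinear integer programming problems*, Colloq. Math. Soc. János Bolyai 4) proved that $P(1,\alpha)$ is local for every $f$, with $K=2$, whenever $\alpha$ is irrational. They expected an analogue for $P(1,\alpha,\beta)$, possibly with $K=3$.

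Write $\|\theta\|$ for the distance from $\theta$ to the nearest integer. The number $\theta$ is *badly approximable* if $\inf_{q\ge1}q\|q\theta\|>0$; quadratic irrationals are examples. Call a pair $(\alpha,\beta)$ *exceptional* if

$$\inf_{q\ge 1}\ q\,\|q\alpha\|\,\|q\beta\|>0 .$$

Littlewood's conjecture says that no pair is exceptional.

**THEOREM 1:** Let $\alpha,\beta>0$ be badly approximable, and put $\beta'=\lceil\beta\rceil-\beta$. The following are equivalent.

(i) The pair $(\alpha,\beta)$ is exceptional.

(ii) Both $R(1,\alpha,\beta)$ and $R(1,\alpha,\beta')$ are local for every strictly convex $f$, with $K$ independent of $f$.

(iii) Both are local for $f(t)=t^2$.

**THEOREM 2:** Let $\alpha$, $\beta$ and $\beta/\alpha$ be positive and badly approximable. The following are equivalent.

(i) The pairs $(\alpha,\beta)$, $(1/\alpha,\beta/\alpha)$ and $(1/\beta,\alpha/\beta)$ are all exceptional.

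(ii) $P(1,\alpha,\beta)$ is local for every strictly convex $f$, with $K$ independent of $f$.

(iii) $P(1,\alpha,\beta)$ is local for $f(t)=t^2$.

Both numbers in an exceptional pair are badly approximable, and only their residues modulo 1 matter. Theorem 1 therefore restates the whole conjecture.

**COROLLARY:** Littlewood's conjecture is true if and only if, for all badly approximable $\alpha,\beta>0$, at least one of $R(1,\alpha,\beta)$ and $R(1,\alpha,\beta')$ is not local for $t^2$.

For instance, the conjecture is open for $(\sqrt2,\sqrt3)$. It fails for this pair exactly when exchanges among boundedly many machines solve the least squares problems in $R(1,\sqrt2,\sqrt3)$ and $R(1,\sqrt2,2-\sqrt3)$.

There are unconditional consequences as well. Einsiedler, Katok and Lindenstrauss (Ann. of Math. 164, 2006) proved that the exceptional pairs form a set of Hausdorff dimension zero. So, among the pairs covered by Theorem 2, Burr and Graham's expectation fails for $t^2$ and every $K$, outside a set of dimension zero.

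Later work on these optimization problems has mostly concerned algorithms for rational data. Polynomial algorithms for the largest load were given by McCormick, Smallwood and Spieksma for $d=2$ (Math. Oper. Res. 26, 2001) and by Goemans and Rothvoss for fixed $d$ (J. ACM 67, 2020). Jansen, Ohnesorge and Schumacher (arXiv:2609.31328), building on work of Koana and Kumabe, treat convex polynomial costs. These results do not decide whether a class is local.

On the arithmetic side, the closest result is that of Haynes and Marklof (arXiv:1707.04094). For an exceptional pair, they bound the number of distinct gaps between the numbers $m\alpha+n\beta$ modulo 1, as $(m,n)$ ranges over a box. Haynes, Koivusalo and Walton (arXiv:1506.05649) have restated Littlewood's conjecture in terms of quasicrystals. German (arXiv:math/0504483) has restated a related conjecture in terms of Klein polyhedra.

We use Minkowski's theorem on successive minima and two other known results. Put $\langle s\rangle=\max(1,|s|)$. First, $(\alpha,\beta)$ is exceptional if and only if

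$$\inf\ \langle m\rangle\langle n\rangle\,|k+m\alpha+n\beta|>0, \tag{1}$$

the infimum being over nonzero integer triples. One direction is due to Cassels and Swinnerton-Dyer (Phil. Trans. Roy. Soc. A 248, 1955); for both, see German (arXiv:1012.2071, Corollary 1). Second, we use Steinitz's lemma in the form of Grinberg and Sevast'yanov (Funct. Anal. Appl. 14, 1980): for any norm on $\mathbb R^d$, vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $d$. Unspecified norms below are maximum norms.

The first four lemmas lead from (i) to (ii), and they hold for every $d\ge2$. We begin with a way of comparing costs that does not depend on $f$.

**LEMMA 1:** Let $A$ and $B$ be rivals with $r$ members and mean load $\bar t$. Suppose that all loads of $B$ are within $\eta>0$ of $\bar t$, and that $\sum_{x\in A}|t(x)-\bar t|>3r\eta$. Then $f(B)<f(A)$.

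Proof: After translating and subtracting a supporting line, we may suppose that $\bar t=0$, $f(0)=0$, and $f>0$ elsewhere. Comparison with the chord over $[-\eta,\eta]$ gives $f(B)\le r(f(\eta)+f(-\eta))/2$.

For $s\ge0$, convexity gives $f(\pm s)\ge(s/\eta-1)f(\pm\eta)$. The positive loads of $A$ sum to more than $3r\eta/2$, so they cost more than $rf(\eta)/2$. Likewise the negative loads cost more than $rf(-\eta)/2$.

Put $\Pi_1(x)=\langle x_2\rangle\cdots\langle x_d\rangle$. In the class $R$ let $\Pi=\Pi_1$. In the class $P$ let $\Pi(x)$ be the product of all the $\langle x_j\rangle$ with one largest factor omitted. In both cases $\Pi\le\Pi_1$. The next three lemmas assume that, for some $0<c\le1$,

$$|t(v)|\,\Pi(v)\ge c\qquad\text{for all nonzero } v\in\mathbb Z^d. \tag{2}$$

The constants in them depend only on $c$ and the lengths.

**LEMMA 2:** Assume (2). An allocation with mean $y$ has a rival whose members $x$ satisfy $|t(x)-t(y)|\le C_1/\Pi(y)$, and $x_j\le2\langle y_j\rangle$ in each constrained coordinate.

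Proof: In $P$, renumber the coordinates so that $y_1$ is largest. Then $\Pi(y)=\Pi_1(y)$ in both classes. Let $I\subseteq\{2,\dots,d\}$, and let $b_j\ge1$ for $j\in I$. As $v$ runs over the integer vectors supported on $\{1\}\cup I$, the vectors

$$\Big(t(v)\prod_{j\in I}b_j,\ \ (v_j/b_j)_{j\in I}\Big)$$

form a lattice of determinant $a_1$. By (2) its nonzero vectors have norm at least $c$. Its successive minima are therefore bounded above, so every real vector lies within a constant distance $C$ of it.

As in Haynes and Marklof, small coordinates are treated separately. Put $\theta=\min a_j/(8\sum a_j)$, take a large constant $C'\ge C/\theta$, and let $I$ consist of those $j\ge2$ with $y_j\ge C'$. With $r$ the number of members, we choose integer vectors $w^0=0,w^1,\dots,w^r=ry$.

If $I$ is empty, obtain $w^l$ by rounding down every coordinate of $ly$. Otherwise round down only the coordinates $j\ge2$ outside $I$. Using the lattice with $b_j=\theta y_j/C$, choose the others so that

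$$|w^l_j-ly_j|\le\theta y_j\quad(j\in I),\qquad |t(w^l-ly)|\le C\Big/\prod_{j\in I}b_j .$$

In $P$ we then have $y_1\ge C'$, and for large $C'$ these inequalities force $|w^l_1-ly_1|\le y_1/2$. In every case the differences $w^l-w^{l-1}$ are points, and they form the required rival.

**LEMMA 3:** Assume (2). Let $A$ be $(d+2)$-optimal, and let $M_j$ be the largest $j$th coordinate occurring in $A$. Then any two loads of $A$ differ by at most $C_2/\Pi(M)$.

Proof: Take a sublist of at most $d+2$ members which contains the highest load, the lowest load, and a member attaining each $M_j$. Its mean $y$ has $y_j\ge M_j/(d+2)$ in each constrained coordinate, so $\Pi(y)\ge(d+2)^{1-d}\Pi(M)$. The sublist is optimal. By Lemmas 1 and 2, its loads differ by at most $3(d+2)C_1/\Pi(y)$.

The use of Steinitz's lemma in the next proof is familiar from Eisenbrand and Weismantel's work on proximity in integer programming (SODA 2018). The difficulty is that two rivals may have coordinates of very different sizes.

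**LEMMA 4:** Assume (2). Then the class is local for every strictly convex $f$, with $K$ independent of $f$.

Proof: Let $K\ge d+2$ be large. Suppose that $A$ is $K$-optimal but not optimal, and let $A'$ be an optimal rival. Cancel their common members. We are left with two $K$-optimal rivals of different costs and with no point in common. Only these properties will be used, so $A$ and $A'$ now play symmetric roles.

Let $r$ be the number of members, $\bar x$ the mean, and $\bar t=t(\bar x)$. In $P$, renumber so that $\bar x_1$ is largest. Put $m_j=\langle\bar x_j\rangle$ and $W=m_2\cdots m_d$. In $P$, Lemma 3 shows that all coordinates occurring in $A$ or $A'$ are $O(m_1)$. Hence in both classes

$$\Pi(y)\ge c_1W\max_{j\ge2}\frac{\langle y_j\rangle}{m_j} \tag{3}$$

whenever each constrained coordinate $y_j$ lies between $\bar x_j/d$ and the largest $j$th coordinate in $A$ or $A'$. Let $\rho(A)\ge1$ be the maximum of $\langle x_j\rangle/m_j$ over $x\in A$ and $j\ge2$. By (3) and Lemma 3,

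$$|t(x)-\bar t|\le \frac{C_3}{\rho(A)W}\qquad(x\in A), \tag{4}$$

and similarly for $A'$.

Consider the norm

$$N(v)=\max\big(W|t(v)|,\ |v_2|/m_2,\ \dots,\ |v_d|/m_d\big).$$

By (2), nonzero integer vectors have norm at least $c$. Suppose that all members of two rivals lie within $N$-distance $L$ of $\bar x$. Pair off their members, and order the differences so that all partial sums have norm at most $2dL$. These sums take at most $K(L)=\lceil(1+4dL/c)^d\rceil$ values, so some nonempty set of at most $K(L)$ differences sums to zero. Repeating this, we split the two allocations into rival sublists of at most $K(L)$ members. This proves:

(∗) If one of two such rivals is $K(L)$-optimal, it costs no more than the other.

Let $D$ be a large constant, put $L=2D+C_3$, and take $K\ge K(L)$. If $\rho(A)$ and $\rho(A')$ are both at most $D$, then (∗) gives $f(A)=f(A')$, a contradiction. So we may suppose $\rho(A')>D$.

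Call $x$ *typical* if $x_j\le2dm_j$ for all $j\ge2$. At least half the members of each allocation are typical. Typical members $x\in A$ and $x'\in A'$ are distinct, so (2) gives $|t(x)-t(x')|\ge2c_2/W$, where $2c_2=c(2d)^{1-d}$. Taking $D\ge C_3/c_2$ and applying (4) to $A'$, we get

$$|t(x)-\bar t|\ge c_2/W\qquad\text{for every typical }x\in A. \tag{5}$$

Now (4) gives $\rho(A)\le C_3/c_2\le D$.

We next remove the large coordinates from $A'$. Let $S_j(l)$ be the mean of the $l$ largest $j$th coordinates in $A'$. Take the least $l$ such that $S_j(l)\le Dm_j$ for all $j\ge2$. Then $2\le l\le r$, and for some $j\ge2$ we have $S_j(l)\ge S_j(l-1)/2>Dm_j/2$.

For each constrained coordinate, select $l$ members of $A'$ with the largest values of that coordinate. Let $G$ be the sublist of all selected members. Its mean $y$ satisfies $S_j(l)/d\le y_j\le S_j(l)$ in each constrained coordinate, so (3) gives $\Pi(y)\ge c_1WD/(2d)$. The members outside $G$ have $x_j\le Dm_j$ for $j\ge2$.

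Replace $G$ by the rival supplied by Lemma 2. The resulting allocation $A''$ has $x_j\le2Dm_j$ for $j\ge2$. Its loads are within $C_4/(DW)$ of $\bar t$, where $C_4$ does not depend on $D$. For large $D$, Lemma 1 and (5) give $f(A'')<f(A)$, while all members of $A$ and $A''$ lie within distance $L$ of $\bar x$. This contradicts (∗).

We turn to the converse. When (1) fails, we are given integer vectors with a small product, but no information about the lattice around them. We describe two constructions, and then show that one of them always applies.

From now on $f(t)=t^2$. Until the final proofs we work in $R(1,\alpha,\beta)$ and write $x=(k,m,n)$. A *$K$-trap* is an allocation which is $K$-optimal but not optimal. Comparisons between rivals are unaffected if we multiply $t$ by a nonzero constant, add a constant to $t$, or add an affine function of $x$ to $t^2$.

Given an integer vector $v=(k_0,m_0,n_0)$ with $m_0n_0\ne0$, put

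$$\delta=t(v),\qquad s(x)=\frac n{n_0},\qquad y(x)=\frac m{m_0}-\frac n{n_0},\qquad \tau(x)=t(x)-\delta s(x).$$

Thus $y$ and $\tau$ are constant on lines parallel to $v$. We call $v$ *$K$-good* if it extends to a basis $v,u_1,u_2$ of $\mathbb Z^3$ with

$$\tau(u_1)\tau(u_2)<0,\qquad y(u_i)\ge2K,\qquad|\tau(u_i)|\ge100K|\delta|\qquad(i=1,2).$$

If $v$ is $K$-good, so is $-v$.

**LEMMA 5:** If there is a $K$-good vector with $m_0,n_0>0$, then there is a $K$-trap.

Proof: Changing the sign of $t$ if necessary, suppose $\delta\ge0$. Number the basis so that $\tau(u_1)=-t_1<0<t_2=\tau(u_2)$. Put $T=t_1+t_2$ and $\theta=\min(t_1,t_2)$. Let $o=(0,0,2Kn_0)$, and divide $\mathbb Z^3$ into the lines

$$L(i,j)=o+(1-i)u_1+ju_2+\mathbb Zv .$$

After adding a constant to $t$, we have on $L(i,j)$

$$t=it_1+jt_2+\delta s,\qquad y=-2K+(1-i)y(u_1)+jy(u_2).$$

An integer vector is a point exactly when $s\ge\max(0,-y)$.

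On $L(0,0)$, $L(1,1)$ and $L(0,1)$ we have $y\ge0$. Let $z$, $w$ and $o'$, respectively, be the points on these lines with $0\le s<1$. Since $o\in L(1,0)$, we have $o+o'=z+w+Jv$, where $J$ is $2K-1$ or $2K$. Let $A$ consist of $w$, $z$, and $J$ copies of $z+v$. The rival consisting of $o$, $o'$, and $J$ copies of $z$ costs at most

$$(t_1+2K\delta)^2+(t_2+\delta)^2+2K\delta^2<T^2\le f(A).$$

So $A$ is not optimal.

Now let $B$ be a sublist of $A$ with at most $K$ members, and let $B'$ be a rival with $f(B')\le f(B)$. The values of $s$ sum to less than $2K$. Hence $B'$ avoids the lines with $i\ge1$ and $j\le0$, on which $y\le-2K$. Any member of $B'$ with $i\ge1$ thus has $j\ge1$ and load at least $T$. Also, the members of $B$ other than $w$ cost at most $4K\delta^2$ in all.

If $w\in B$, the indices $i$ sum to 1, so $B'$ has a member with $i,j\ge1$. This member lies on $L(1,1)$, because $(T+\theta)^2>(T+\delta)^2+4K\delta^2$. Its load is therefore at least $t(w)$. Set it aside.

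Whether or not $w\in B$, the remaining members of $B'$ cost at most $4K\delta^2$ in all. Each of them thus satisfies $|it_1+jt_2|\le4K\delta<\theta$, and so has $i\le0$. Their indices $i$ sum to zero, so all have $i=0$, and then $j=0$.

Finally, put $\pi=t(z+v)^2-t(z)^2$. Among the points of $L(0,0)$, the function $t^2-\pi s$ is least at $z$ and $z+v$. Among the points of $L(1,1)$, it is least at $w$. Hence $f(B')\ge f(B)$, and $A$ is $K$-optimal.

The second construction uses two adjacent lattice planes. Let $(q,p_1,p_2)$ be a primitive integer vector with $q>0$, and put

$$\ell(x)=qk+p_1m+p_2n,\qquad\gamma_1=q\alpha-p_1,\qquad\gamma_2=q\beta-p_2 .$$

Then

$$q\,t(x)=\ell(x)+\gamma_1m+\gamma_2n. \tag{6}$$

Let $\Gamma$ be the group of integer vectors with $\ell=0$. We call $\Gamma$ an *$h$-dense plane* if it contains two independent vectors with $|\gamma_1m|\le h$ and $|\gamma_2n|\le h$.

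**LEMMA 6:** Let $\alpha,\beta$ be badly approximable, with $1,\alpha,\beta$ linearly independent over the rationals. Let $h$ be sufficiently small in terms of $\alpha$ and $\beta$, and let $\Gamma$ be an $h$-dense plane with $\gamma_1\gamma_2<0$. Then there are points $z,w$ with $\ell(w)=\ell(z)+1$, vectors $e,e'\in\Gamma$, and a function $\phi$ differing from $(qt)^2$ by an affine function, such that:

(a) $z,z+e,w,w+e'$ are points at which $\phi=0$, and $\phi>0$ at every other point;

(b) $e$ and $e'$ generate a subgroup of $\Gamma$ of finite index at least $h^{-1/3}$;

(c) the points with $\phi<1/8$ are finite in number, and all lie in $z+\Gamma$ or $w+\Gamma$;

(d) some point of $z+\Gamma$ off the line through $z$ and $z+e$ has $\phi\le\sqrt h$.

Proof: By symmetry let $\gamma_1>0>\gamma_2$. Put $X=\gamma_1m$ and $Y=-\gamma_2n$, so that the sign conditions are $X,Y\ge0$. In this proof we write $t$ for $qt=\ell+X-Y$. It takes distinct values at distinct integer vectors.

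Regard $\Gamma$ as a lattice in the $(X,Y)$-plane, of determinant $\epsilon$. It has a fundamental domain inside $[-h,h]^2$. So every translate of it comes within $h$ of any given position. Moreover, the number of elements of a translate in a rectangle with sides $s_1,s_2\ge2h$ parallel to the axes lies between $(s_1-2h)(s_2-2h)/\epsilon$ and $(s_1+2h)(s_2+2h)/\epsilon$.

No short nonzero vector of $\Gamma$ lies on an axis. Indeed, let $\kappa>0$ be a lower bound for all $l\|l\alpha\|$ and $l\|l\beta\|$ with $l\ge1$. A nonzero vector $(k,m,0)\in\Gamma$ satisfies

$$\kappa\le|m|\,|k+m\alpha|=X^2/(q\gamma_1)\le X^2/\kappa .$$

So $|X|\ge\kappa$, and the other axis is treated alike.

There are at least $1/(100\epsilon)$ integer vectors $g$ with $\ell(g)=1$ for which $\xi=-X(g)$ and $\eta=Y(g)$ both lie in $[1/8,1/4]$. They give distinct values of

$$\Delta=t(g)=1-\xi-\eta\in[1/2,3/4].$$

We shall choose among them later. Take a point $z$ with $(X,Y)=(\xi,0)$, and let $w=z+g$, which has $(X,Y)=(0,\eta)$.

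Write $i=\ell(x)-\ell(z)$ and $\sigma=t(x)-t(z)=i+X-Y-\xi$. For $\lambda=(\lambda_1,\lambda_2)$ define

$$\phi_0=\sigma^2+2\Delta Y-i\Delta(\Delta+2\eta)=(\sigma-\Delta)^2+2\Delta X+(i-1)\Delta(\Delta+2\xi),$$

$$\phi_\lambda=\phi_0+\lambda_1\big(X+(i-1)\xi\big)+\lambda_2(Y-i\eta).$$

At a point with $i\le-1$ we have $\phi_0\ge\sigma^2+Y+|i|/4$. At a point with $i\ge2$ we have $\phi_0\ge(\sigma-\Delta)^2+X+(i-1)/4$. In either case $\phi_0\ge1/4$ and $X+Y+|i|=O(\phi_0)$. So $\phi_\lambda\ge1/8$ at all such points, provided $|\lambda|$ is below an absolute constant. On the other two planes we have, for $u\in\Gamma$,

$$\begin{aligned}\phi_\lambda(z+u)&=t(u)^2+\lambda_1X(u)+(2\Delta+\lambda_2)Y(u),\\ \phi_\lambda(w+u)&=t(u)^2+(2\Delta+\lambda_1)X(u)+\lambda_2Y(u).\end{aligned}\tag{7}$$

Let $U$ be the set of nonzero $u\in\Gamma$ with $|X|\le16\sqrt h$ and $0\le Y\le450h$. Define $U'$ in the same way with $X$ and $Y$ exchanged. Then $z+U$ and $w+U'$ consist of points. Let $Q$ be the set of $\lambda$ for which $\phi_\lambda\ge0$ on both these sets; it contains $0$.

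Taking $u\in U$ within $h$ of $(\pm\sqrt h,h)$ gives $|\lambda_1|\le14\sqrt h+4\sqrt h\,|\lambda_2|$ on $Q$. The same holds with the indices exchanged. So $Q$ is a compact convex polygon on which $|\lambda|\le15\sqrt h$.

Let $\lambda\in Q$. At a point $z+u$ we have $Y(u)\ge0$, and substituting $X=t+Y$ in (7) gives

$$\phi_\lambda(z+u)\ge t(u)^2+\lambda_1t(u)+Y(u)/2 .$$

This and its counterpart at $w+u$ complete the proof of (c) for $\phi_\lambda$.

Suppose now that $u\ne0$ and $\phi_\lambda(z+u)\le0$. The last inequality gives $\lambda_1t(u)<0$, $|t(u)|\le15\sqrt h$ and $Y(u)\le30\sqrt h\,|t(u)|$. Hence $u\in U$, and so in fact $\phi_\lambda(z+u)=0$. The same reasoning applies at $w+u$. Thus $\phi_\lambda\ge0$ at every point, and its zeros other than $z$ and $w$ come from vectors of $U$ and $U'$. Call these vectors *tight*. Since they cannot lie on an axis, they satisfy

$$\begin{aligned}&\lambda_1X<0,\quad 0<Y\le31\sqrt h\,|X| &&\text{in }U,\\ &\lambda_2Y<0,\quad 0<X\le31\sqrt h\,|Y| &&\text{in }U'.\end{aligned}\tag{8}$$

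We now choose $g$ so that no $\lambda\in Q$ has two tight vectors in one of $U,U'$ together with a tight vector in the other. Let

$$S=\{\nu\in\mathbb R^2:\ t(u)^2+\nu_1X(u)+\nu_2Y(u)\ge0\ \text{ for all }u\in U\},$$

and define $S'$ from $U'$. These convex sets do not depend on $g$. By (7), $\lambda\in Q$ means that $\lambda+(0,2\Delta)\in S$ and $\lambda+(2\Delta,0)\in S'$.

Two tight vectors in $U$ are not parallel, since $\phi_\lambda$ has at most two zeros on a lattice line. So they make $\lambda+(0,2\Delta)$ a vertex of $S$. If $U'$ also has a tight vector, then adding $2\Delta(1,-1)$ to this vertex takes it to the boundary of $S'$. No side of $S'$ is parallel to $(1,-1)$, because $t(u)\ne0$. Each vertex therefore rules out at most two values of $\Delta$. Counting the symmetric case too, at most $2(|U|+|U'|)=O(h^{3/2}/\epsilon)$ values are ruled out, so a suitable $g$ exists.

At a point of $Q$ minimizing $\lambda_1+\lambda_2$, linear programming duality expresses $(1,1)$ as a nonnegative combination of tight vectors. By (8), those in $U$ lie in a narrow cone about one horizontal ray, and those in $U'$ in a narrow cone about one vertical ray. So there are tight vectors $e_+\in U$ and $e'_+\in U'$ with $X(e_+)>0$ and $Y(e'_+)>0$. By the choice of $g$, there are no others. Similarly, at a point maximizing $\lambda_1+\lambda_2$ there are exactly two tight vectors $e_-,e'_-$, with $X(e_-)<0$ and $Y(e'_-)<0$.

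By (8), $e_+$ and $e_-$ are independent, as are $e'_+$ and $e'_-$. Each pair has determinant at least $\epsilon$ in absolute value, and so

$$\epsilon\le62\sqrt h\,|X(e_+)X(e_-)|,\qquad\epsilon\le62\sqrt h\,|Y(e'_+)Y(e'_-)| .$$

Also $|\det(e_\pm,e'_\pm)|\ge\frac12|X(e_\pm)Y(e'_\pm)|$. For one choice of sign, therefore,

$$|\det(e_\pm,e'_\pm)|\ge\epsilon/(124\sqrt h).$$

Take these vectors as $e,e'$, and the corresponding $\phi_\lambda$ as $\phi$. This gives (a) and (b).

For (d), take $u\in\Gamma$ within $h$ of $(0,3h)$. By (8) it is not parallel to $e$, and by (7) $\phi(z+u)=O(h)$.

The next proof uses the finite group attached to a simplex, an idea due to Gomory (Proc. Nat. Acad. Sci. 53, 1965). See also Hoşten and Thomas (J. Pure Appl. Algebra 139, 1999).

**LEMMA 7:** Under the hypotheses of Lemma 6, there is a $K$-trap if $h$ is also sufficiently small in terms of $K$.

Proof: Suppose there is none. We measure cost by $\phi$, and call its four zeros *corners*. They are affinely independent. Since $\phi$ is strictly convex along lattice lines, (a) shows that $e$ is primitive in $\Gamma$. So $z+\Gamma$ falls into rows parallel to $e$, numbered by the integers, with $z$ in row 0. Likewise $w+\Gamma$ falls into rows parallel to $e'$.

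Let $x$ be a point in row $\pm l$ of $z+\Gamma$, where $l\ge2$. Write $x=z+je+l\tilde e$, with $e,\tilde e$ a basis of $\Gamma$, and choose $0\le i<l$ so that $l$ divides $i+j$. Take $x$, together with $i$ copies of $z+e$ and $l-1-i$ copies of $z$. Their mean is a point in row $\pm1$, and replacing all of them by this mean lowers the cost. In particular, (d) yields a point $x^*$ in row $1$ or $-1$ of $z+\Gamma$ with $\phi(x^*)\le\sqrt h$.

Now suppose that a point $x\in z+\Gamma$, not a corner, occurs in an optimal allocation with sufficiently many copies of every corner. By the preceding paragraph it lies in row $0$, $1$ or $-1$. It also minimizes $\phi$ among the points of its row. Otherwise one of the exchanges

$$(x,\ z)\to(x-e,\ z+e),\qquad(x,\ z+e)\to(x+e,\ z)$$

would lower the cost. A row has at most two minimizers, and those of row 0 are corners. The same holds in $w+\Gamma$. So all such points $x$, in either plane, belong to a fixed set of at most eight points.

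Moreover, such an $x$ occurs fewer than $K$ times. Otherwise every allocation made from $x$ and the corners would be $K$-optimal, and hence optimal. But $x$ is a rational affine combination of the corners. So suitably many copies of $x$ and the corners have a rival consisting of corners alone, and this rival is cheaper.

Take $h$ so small that $h^{-1/3}>K^8$ and $K^8\sqrt h<1/8$. For $0\le l\le K^8$, let $A_l$ be an optimal rival of the allocation with $l$ copies of $x^*$ and $N$ copies of each corner. It costs less than $1/8$. By (a) and (c), its members other than corners come from a fixed finite subset of the two planes, and their number is bounded independently of $N$. By affine independence, each corner therefore occurs $N+O(1)$ times. For large $N$ the last two paragraphs apply. Hence the part of $A_l$ outside the corners is one of at most $K^8$ multisets.

On the other hand, let $G=\Gamma/(\mathbb Ze+\mathbb Ze')$. To a point $x$ of either plane assign the class in $G$ of $x-z$ or $x-w$, as appropriate. Corners have class zero. Rivals lying in the two planes have equally many members in each plane, since they have the same sum of $\ell$. So they have the same sum of classes. For $A_l$ this sum is $l$ times the class of $x^*$. That class generates $G$, because $x^*$ lies in row $\pm1$. By (b), the $K^8+1$ sums are all different, a contradiction.

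It remains to show that the two constructions leave no case uncovered.

**LEMMA 8:** Let $\alpha$ be irrational, $K\ge1$ and $0<h<1$. Let $v=(k_0,m_0,n_0)$ be a primitive integer vector with $m_0n_0\ne0$. If $t(v)=0$, then $v$ is $K$-good. If $|m_0n_0t(v)|$ is sufficiently small in terms of $K$ and $h$, then either $v$ is $K$-good or there is an $h$-dense plane.

Proof: The map $(y,\tau)$ identifies $\mathbb Z^3/\mathbb Zv$ with a plane lattice. Suppose first that $\delta=t(v)=0$. Since $\alpha$ is irrational, the $y$-axis contains no nonzero vector of this lattice. Consecutive continued fraction convergents to the positive $y$-axis form bases and lie on opposite sides of it, and their $y$-coordinates tend to infinity. So $v$ is $K$-good.

Now let $\delta\ne0$, and use the coordinates $y$ and $\tau'=\tau/\delta$. The lattice has determinant $V=1/|m_0n_0\delta|$, which is large. Put $\eta=h/2$.

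Case I: Some nonzero lattice vector has $|y|$, $|\tau'|$ and $|y\tau'|$ all at most $\eta V$. We may take it primitive, and represent it by $u\in\mathbb Z^3$ with $0\le s(u)<1$. Then $\ell(x)=\det(v,u,x)$ is a primitive integral form. Replacing the first column of the determinant by the values of $t$ and expanding, we obtain (6) with

$$\gamma_1=-n_0\tau(u),\qquad\gamma_2=m_0\big(\tau(u)-\delta y(u)\big).$$

Thus $|\gamma_1m_0|=|\tau'(u)|/V$ and $|\gamma_2n_0|=|\tau'(u)-y(u)|/V$. The last two coordinates of $u$ are $m_0(y(u)+s(u))$ and $n_0s(u)$. Hence $|\gamma_1m|$ and $|\gamma_2n|$ are at most $h$ at both $v$ and $u$.

If $q$ were zero, then $\gamma_1=-p_1$ and $\gamma_2=-p_2$ would be integers of absolute value less than 1, and $\ell$ would vanish identically. So after a change of sign $q>0$, and we have an $h$-dense plane.

Case II: There is no such vector. Then each nonzero lattice vector of norm at most $\eta V$ has $|y\tau'|>\eta V$. The first minimum therefore exceeds $\sqrt{\eta V}$, so there is a basis of norm $O(\sqrt{V/\eta})$. This is less than $\eta V$ for large $V$. Change signs so that both basis vectors have $y>0$.

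Suppose they lie in the same quadrant. As long as one exceeds the other in absolute value in both coordinates, replace it by their difference. This process ends. When it does, replace the vector with the larger $y$ by its difference with the other. The basis vectors now have $y>0$ and opposite signs of $\tau'$, and the maximum of their norms has not increased.

Each basis vector has $|y\tau'|>\eta V$. So all four coordinates are, in absolute value, at least a constant times $\eta^{3/2}\sqrt V$. For large $V$ this exceeds $100K$, and $v$ is $K$-good.

Proof of Theorem 1: If $(\alpha,\beta)$ is exceptional, so is $(\alpha,\beta')$. Then (1) gives (2) for both classes, and Lemma 4 gives (ii). Plainly (ii) implies (iii).

Suppose that (i) fails, and fix $K$. If $1,\alpha,\beta$ are linearly dependent over the rationals, take a primitive $v$ with $t(v)=0$. Otherwise take $h$ small enough for Lemma 7 in both classes, and use the failure of (1) to find a primitive $v$ with $\langle m_0\rangle\langle n_0\rangle|t(v)|$ as small as we please. In either case $m_0n_0\ne0$, since $\alpha$ and $\beta$ are badly approximable. By Lemma 8, either $v$ is $K$-good, or the lengths are independent and there is an $h$-dense plane. In the latter case $\gamma_1\gamma_2\neq0$.

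The substitution

$$(k,m,n)\mapsto(k+\lceil\beta\rceil n,\ m,\ -n)$$

turns the load for $(1,\alpha,\beta)$ into the load for $(1,\alpha,\beta')$. It preserves $K$-good vectors and $h$-dense planes, and it reverses the signs of $m_0n_0$ and $\gamma_1\gamma_2$. So the sign condition of Lemma 5 (for $v$ or $-v$) or of Lemma 7 holds in one of the two classes, and that class has a $K$-trap. Since $K$ was arbitrary, (iii) fails.

Proof of Theorem 2: In $P$, the quantity $\Pi(v)$ is the least of the three products of two of the numbers $\langle v_j\rangle$. By (1), condition (i) is therefore equivalent to (2). Lemma 4 shows that it implies (ii), and (ii) implies (iii).

Suppose that (2) fails, and fix $K$. We may permute the lengths and rescale them to make the first equal to 1, since this affects neither the hypothesis nor the problem. It is enough to find a $K$-trap in the class $R$ for any one such ordering. Indeed, add a large integer to every first coordinate of the trap and of a cheaper rival. This adds a constant to all loads, and gives a $K$-trap in $P$.

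Take a primitive $v$ with $|t(v)|\Pi(v)$ very small, and with $t(v)=0$ if the lengths are dependent. No coordinate of $v$ vanishes, because the ratios are badly approximable. The coordinates cannot all have the same sign. After reordering, and replacing $v$ by $-v$ if necessary, we have $k_0<0<m_0,n_0$. Then $|k_0|=\alpha m_0+\beta n_0-t(v)$ is at least a fixed multiple of $\max(m_0,n_0)$. So $m_0n_0=O(\Pi(v))$, and Lemma 8 applies.

If $v$ is $K$-good, Lemma 5 finishes the proof. Otherwise the lengths are independent and there is an $h$-dense plane, with $h$ as small as we please. If $\gamma_1\gamma_2<0$, Lemma 7 finishes the proof.

Suppose finally that $\gamma_1\gamma_2>0$. Density gives $|\gamma_1|,|\gamma_2|\le h$, so $p_1,p_2>0$. Since $\beta/\alpha$ is irrational, $\gamma_1/\alpha\ne\gamma_2/\beta$. By symmetry we may suppose $|\gamma_1|/\alpha<|\gamma_2|/\beta$. Subtracting $(\gamma_1/\alpha)t$ from (6) gives

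$$p_1\,\frac t\alpha=\ell-\frac{\gamma_1}\alpha\,k+\Big(\gamma_2-\frac{\gamma_1\beta}\alpha\Big)n .$$

This is (6) for the lengths $(1,1/\alpha,\beta/\alpha)$, with the coordinates in the order $(m,k,n)$. The two coefficients now have opposite signs. At the two vectors which make $\Gamma$ dense, the last term is at most $h$ in absolute value, and the left side is at most $2q|t|\le4h$. So the plane is $5h$-dense for the new ordering, and Lemma 7 supplies the trap. Thus (iii) fails, and both theorems are established.

The first construction gives small examples. For the lengths $1,\sqrt2,1+\sqrt2$, treat the last coordinate as the free one, and take $K=3$, $v=(1,1,-1)$, $u_1=(12,0,-5)$ and $u_2=(17,0,-7)$. Lemma 5 shows that

$$(11,0,5),\quad(6,0,7),\quad\text{six copies of }(7,1,6)$$

is 3-optimal for $t^2$. Yet it has the cheaper rival

$$(0,6,6),\quad(23,0,0),\quad\text{six copies of }(6,0,7).$$

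The linear relation among these lengths is not essential. The vector $v$ remains 3-good under a small change of the lengths, so 3-traps exist for all nearby triples.

Two questions remain for three lengths. Bad approximability was used only to exclude very good approximations with a zero coordinate. This restriction loses nothing as far as Littlewood's conjecture is concerned, but we have not decided whether the theorems hold without it. Nor have we decided whether one of the two classes in Theorem 1 would be enough.

There is also the question of more lengths. Lemma 4 gives a sufficient condition for locality for every $d$, and a trap for three of the lengths is a trap for all of them. Hence, if Littlewood's conjecture is true, no class $P(a_1,\dots,a_d)$ with $d\ge3$ and all ratios $a_i/a_j$ $(i\ne j)$ badly approximable is local for $t^2$. Among such lengths, Burr and Graham's case $d=2$ would then be the only nontrivial one in which exchanges among boundedly many machines always suffice.
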